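# The Cost of Unscaled Selection in the Coordinate-wise Jacobi Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise Jacobi method of Lei, Zhong and Dhillon solves $Ax=b$ by updating only the $k$ coordinates with the largest residuals. Its updates are scaled by the diagonal of $A$, but its selection is not. We ask how much slower than ordinary Jacobi this can make it.

Consider symmetric positive definite matrices whose Jacobi iteration has spectral radius at most $1/2$ and whose diagonal entries differ by a factor of at most $K$. For each fixed $k$, the worst-case number of passes per digit of accuracy, over all dimensions $n$, is $\Theta(K)$. It is $\Theta(\sqrt K)$ if the off-diagonal entries have one sign, and $\Theta(\log K)$ if the matrix is also diagonally dominant. Without dominance, and with $K$ unrestricted, the cost can be exponential in $n/k$. For diagonally dominant matrices with arbitrary signs we prove the bound $O((n/k)\log(nK))$, which is attained by examples with $k$ proportional to $n$. The proof of this bound inserts a complex damping parameter into the iteration.

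## 1 Introduction

Greedy relaxation goes back to Southwell [2]. It spends work only where the residual is large, and one hopes that it never needs much more work than updating every coordinate.

Lei, Zhong and Dhillon [1] apply this idea to the power method. They compare three ways to select coordinates: by the largest change, the largest partial derivative, or the largest decrease of the objective. In their rank-one alternating problem all coordinates of a factor have the same curvature, so the three rules agree [1, A.5]. They then transfer the idea to the Jacobi method for symmetric diagonally dominant systems, selecting by the unscaled residual, and leave its analysis open [1, A.8].

For a linear system, the curvature of coordinate $i$ is $A_{ii}$, and the three rules no longer agree. We ask what this disagreement costs, and whether diagonal dominance protects against it.

**Related work.** Energy estimates for greedy relaxation appear in [3, 4, 5], and for blocks of coordinates in [6]. Nutini et al. [3] analyze both the unscaled Gauss–Southwell rule and its diagonally scaled version. When expressed through the spectrum of the diagonally scaled matrix, the bounds for the unscaled rule lose the factor $K=\max_i A_{ii}/\min_i A_{ii}$.

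A second approach tracks a weighted $\ell_1$ norm of the residual, as in the PageRank push method [7]. Frommer and Szyld [5] develop it for single-coordinate greedy relaxation on generalized diagonally dominant matrices, and theirs is the closest work to ours. Their rates depend on a weight vector and its margin of dominance. Like the theory of chaotic relaxation [8], this approach sees only the absolute values of the off-diagonal entries. It gives no rate when Jacobi converges solely because of cancellation.

**Contributions.** Table 1 summarizes our results for the unscaled rule. To our knowledge, the lower bounds are new, as are the $\sqrt K$ and logarithmic upper bounds. For $k=1$, Theorem 3.2 can also be derived by combining a weighted $\ell_1$ argument as in [5] with our estimates in Appendix A.2. Larger $k$ needs an additional inequality, and the case of arbitrary signs needs a different method.

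Table 1: Worst-case passes per digit when the Jacobi spectral radius is at most $1/2$. Ordinary Jacobi needs $O(1)$. In the first three rows, $k$ is fixed and $n$ is unrestricted.

| Symmetric positive definite matrices | Upper bound | Lower bound |
|---|---|---|
| General | $O(K)$, standard | $\Omega(K)$ |
| Off-diagonal entries of one sign | $O(\sqrt K)$ | $\Omega(\sqrt K)$ |
| One sign, diagonally dominant | $O(\log K)$ | $\Omega(\log K)$ |
| Arbitrary signs, diagonally dominant | $O((n/k)\log(nK))$ | $\Omega(\log K)$ |

All proofs are in the appendix.

## 2 Coordinate-wise Jacobi Method and Selection Rules

Let $A=D+R\in\mathbb R^{n\times n}$ be symmetric, with diagonal part $D=\operatorname{diag}(d_i)\succ0$. Define

$$
M=-D^{-1/2}RD^{-1/2},\qquad \sigma=\|M\|_2,\qquad \bar\sigma=\big\||M|\big\|_2,\qquad K=\frac{\max_i d_i}{\min_i d_i}.
$$

Absolute values and vector inequalities are entrywise. The number $\sigma$ is the spectral radius of the Jacobi iteration, and $\sigma<1$ implies $A\succ0$. If the off-diagonal entries have one sign, then $\bar\sigma=\sigma$.

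We call $A$ *diagonally dominant* if $\sum_{j\ne i}|A_{ij}|\le d_i$ for every $i$. No strict margin is required. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries.

> **Algorithm 1** Coordinate-wise Jacobi method with selection exponent $s\in[0,1]$
>
> 1. **Input:** $A$, $b$, an initial vector $x^{(0)}$, and $1\le k\le n$.
> 2. **For** $t=0,1,\dots$, perform steps 3 and 4 with the residual $c^{(t)}=b-Ax^{(t)}$.
> 3. Let $\Omega_t$ contain the $k$ indices with the largest scores $d_i^{-s}|c_i^{(t)}|$. Break ties in favor of lower indices.
> 4. Add $c_i^{(t)}/d_i$ to $x_i^{(t)}$ for all $i\in\Omega_t$ simultaneously, obtaining $x^{(t+1)}$.

The algorithm of [1] has $s=0$, which selects the largest partial derivatives of $\frac12x^TAx-b^Tx$. The exponent $s=1$ selects the largest changes, and $s=1/2$ selects the largest single-coordinate decreases.

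Write $c^{(t)}=p^{(t)}+u^{(t)}$, where $p^{(t)}$ is the part supported on $\Omega_t$. Then

$$
c^{(t+1)}=u^{(t)}+Pp^{(t)},\qquad P=-RD^{-1}. \tag{1}
$$

We say that a selected coordinate is *pushed*: its residual is removed, and multiples of it are sent to its neighbors. Diagonal dominance is equivalent to $\|P\|_1\le1$.

A *pass* consists of $n$ coordinate updates. We do not count the cost of selection or differences in column sparsity. Define

$$
\rho=\sup_{c^{(0)}}\ \limsup_{t\to\infty}\|c^{(t)}\|^{1/t},\qquad N_s=\frac{k}{n\ln(1/\rho)}.
$$

Thus $N_s$ is the long-run number of passes needed to reduce the error by a factor $e$, from the worst start. It does not depend on the norm, so it contains no one-time cost of converting between norms. Ordinary Jacobi has $N_s=1/\ln(1/\sigma)\le1/(1-\sigma)$.

## 3 Convergence Analysis

We first record the standard energy bound in our notation.

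**Proposition 3.1.** *If $\sigma<1$, then $N_s\le2K^{|1-2s|}/(1-\sigma)^2$.*

### 3.1 Bounds That Ignore Signs

**Theorem 3.2.** *Suppose $\bar\sigma<1$. For every $1\le k\le n$ and $s\in[0,1]$,*

$$
N_s\le\frac{1+K^{|s-1/2|}}{1-\bar\sigma}.
$$

*If $A$ is also diagonally dominant, then*

$$
N_s\le\frac1{1-\bar\sigma}\min\left\{4+2\ln K,\ \ 12n,\ \ \frac1{\min(s,1-s)}\right\},
$$

*where the last term is omitted for $s\in\{0,1\}$.*

Consider diagonally dominant matrices with off-diagonal entries of one sign, such as grounded graph Laplacians. Every fixed $s$ strictly between $0$ and $1$ then matches the Jacobi bound $1/(1-\sigma)$ up to a constant, for every $k$ and every diagonal. Only the two endpoints can lose a factor that grows with $K$.

### 3.2 Diagonally Dominant Matrices with Arbitrary Signs

A diagonally dominant matrix can have $\bar\sigma=1$ although Jacobi converges quickly. For example, take a four-cycle with unit diagonal and edge entries $\frac12,\frac12,\frac12,-\frac12$. It has $\bar\sigma=1$ and $\sigma=1/\sqrt2$. The next theorem uses only the actual Jacobi rate.

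**Theorem 3.3.** *Let $A$ be diagonally dominant with $\gamma=1-\sigma>0$, and let $s=0$. Put*

$$
L=13+4\ln\frac{nK}{\gamma},\qquad T=\left\lceil4400\Big(\frac nk\Big)^2\frac L\gamma\right\rceil.
$$

*Then $\|c^{(t+T)}\|_1\le\frac12\|c^{(t)}\|_1$ for every start and every $t$. In particular, $N_0=O\big((n/k)L/\gamma\big)$.*

The proof fixes the selected sets and replaces $P$ by $zP$. Diagonal dominance controls this iteration for complex $|z|\le1$, independently of $K$. Energy controls it on a real interval extending beyond $z=1$, with a polynomial loss in $K$. Together, the two estimates leave only a logarithmic loss at $z=1$.

## 4 Worst-case Matrices

### 4.1 Without Diagonal Dominance

**Theorem 4.1.** *Let $s\in\{0,1\}$ and $k\ge1$. There are symmetric positive definite matrices with $\sigma\le1/2$ of each of the following kinds.*

1. *For every power of two $m$, a matrix with $n=2km$, $K=9m$ and $N_s\ge K/27$.*
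2. *For every integer $m\ge1$, a Stieltjes matrix with $n=2km$, $K=9m^2$ and $N_s\ge\sqrt K/18$.*
3. *For all integers $m\ge3$ and $J\ge2$, a Stieltjes matrix with $n=km$, $K=256^{J(m-1)}$ and $N_s\ge J^{m-2}/(3m)$. It is tridiagonal when $k=1$.*

Part 3 with $k=1$, $s=0$ and $J=2$ shows that Southwell's method can need $2^{\Omega(n)}$ updates per digit on a tridiagonal matrix with $O(n)$-bit entries. Jacobi needs $O(n)$ updates per digit on the same matrix. The repeated re-solving of subproblems resembles Johnson's example for Dijkstra's algorithm with negative arc lengths [9].

### 4.2 With Diagonal Dominance

**Theorem 4.2.** *Fix $\sigma_0\in[1/2,1)$. Let $k\ge1$ and $g\ge2$ be integers, and suppose $n=3gk-1$ is sufficiently large in terms of $\sigma_0$. There is a diagonally dominant Stieltjes matrix of order $n$, whose graph is a tree, with $\sigma\le\sigma_0$, $K\ge n$ and*

$$
N_0\ge\max\left\{\frac{\ln K}{144(1-\sigma_0)},\ \frac{n}{36\sqrt{1-\sigma_0}}\right\}.
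$$

*For fixed $\sigma_0$, these matrices have $\ln K=\Theta(n)$.*

For $s=0$, the logarithmic bound of Theorem 3.2 is therefore sharp in its joint dependence on $K$ and the spectral gap.

### 4.3 Choice of $k$

Lei, Zhong and Dhillon take $k$ to be a fixed fraction of $n$ in their eigenvector experiments. This choice does not remove the loss. With $g$ fixed, the matrices of Theorem 4.2 have bounded $n/k$, and for large $n$ they attain the bound of Theorem 3.3 up to a constant.

Dominance still matters in this regime. At $k=n/20$, part 3 of Theorem 4.1 gives $N_0=\Omega((\log K)^{18})$ without it.

## 5 Conclusion

For a fixed Jacobi rate, unscaled greedy selection costs a worst-case factor of $K$, $\sqrt K$ or $\log K$ in the first three classes of Table 1. Dividing the scores by $\sqrt{d_i}$ removes this dependence.

Two gaps remain. We do not know whether the factor $n/k$ in Theorem 3.3 is necessary. Also, our logarithmic lower bound covers $s=0$ but not $s=1$.

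## A Appendix

### A.1 Proof of Proposition 3.1

For later use, replace $P$ in (1) by $zP$, where $z$ is real and $|z|\sigma<1$. Put $r=D^{-1/2}c$ and $v=D^{-1/2}p$. One step becomes $r^+=r-(I-zM)v$.

The energy $E=r^T(I-zM)^{-1}r$ is nonnegative. Since $v^Tr=\|v\|_2^2$,

$$
E-E^+=v^T(I+zM)v\ge(1-|z|\sigma)\|v\|_2^2,\qquad E\le\frac{\|r\|_2^2}{1-|z|\sigma}. \tag{2}
$$

Now take $z=1$. The scores are $d_i^{1/2-s}|r_i|$, and the selected coordinates carry at least a fraction $k/n$ of the sum of squared scores. Hence

$$
\|v\|_2^2\ge\frac kn K^{-|1-2s|}\|r\|_2^2.
$$

By (2), each step multiplies $E$ by at most $1-\frac kn(1-\sigma)^2K^{-|1-2s|}$. Since $\sqrt E$ is a norm of the residual, the claim follows. ∎

Summing (2) also gives, for *any* sequence of selected sets,

$$
\sum_t\|p^{(t)}\|_2^2\le\frac{K\|c^{(0)}\|_2^2}{(1-|z|\sigma)^2}. \tag{3}
$$

### A.2 Proof of Theorem 3.2

Let $Q=|P|=D^{1/2}|M|D^{-1/2}$ and $G=(I-Q)^{-1}=\sum_{j\ge0}Q^j$. Define

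$$
S_j(s)=\mathbf 1^TD^{-s}Q^jD^s\mathbf 1=\sum_{i,l}(|M|^j)_{il}\,(d_i/d_l)^{1/2-s}.
$$

**Lemma A.1.** *If $S_j(s)\le Cn\lambda^j$ for all $j\ge0$, where $0\le\lambda<1$, then $N_s\le(C+1)/(1-\lambda)$.*

*Proof.* By (1), $|c^{(t+1)}|\le|u^{(t)}|+Q|p^{(t)}|$. The right side can be written in two ways:

$$
|c^{(t)}|-(I-Q)|p^{(t)}|=Q|c^{(t)}|+(I-Q)|u^{(t)}|.
$$

Since $G$ is nonnegative, $y_t=G|c^{(t)}|$ satisfies both

$$
y_{t+1}\le y_t-|p^{(t)}|\qquad\text{and}\qquad y_{t+1}\le Qy_t+|u^{(t)}|. \tag{4}
$$

Let $\theta_t$ be the smallest selected score, and put $Y_t=\mathbf 1^TD^{-s}y_t$. The first inequality in (4) gives $Y_{t+1}\le Y_t-k\theta_t$.

Choose $Z_0$ with $y_0\le Z_0D^s\mathbf 1$, and define $Z_{t+1}=\lambda Z_t+\theta_t$. The unselected part satisfies $|u^{(t)}|\le\theta_tD^s\mathbf 1$. Iterating the second inequality in (4) therefore gives

$$
Y_t\le Z_0S_t(s)+\sum_{j<t}\theta_{t-1-j}S_j(s)\le CnZ_t.
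$$

For $V_t=Y_t+kZ_t$, we obtain

$$
V_{t+1}\le V_t-k(1-\lambda)Z_t\le\left(1-\frac{k(1-\lambda)}{Cn+k}\right)V_t.
$$

The lemma follows because $V_t\ge\|D^{-s}c^{(t)}\|_1$ and $k\le n$. ∎

We have $S_j(1/2)=\mathbf 1^T|M|^j\mathbf 1\le n\bar\sigma^j$, and hence

$$
S_j(s)\le nK^{|s-1/2|}\bar\sigma^j. \tag{5}
$$

Lemma A.1 now gives the first bound of the theorem.

Suppose that $A$ is diagonally dominant. Then $\|Q\|_1\le1$, so $S_j(0)\le n$. The function $S_j(s)$ is convex, and symmetry of $|M|$ gives $S_j(s)=S_j(1-s)$. Thus $S_j(s)\le S_j(0)\le n$ on $[0,1]$. Below we also use the inequality $1-x^\eta\ge\eta(1-x)$, valid for $x\in[0,1]$ and $\eta\in(0,1]$.

*The logarithmic bound.* Put $\eta=1/(1+\frac12\ln K)$. By (5),

$$
S_j(s)\le n\min\{1,\sqrt K\bar\sigma^j\}\le n(\sqrt K\bar\sigma^j)^\eta\le en\,\bar\sigma^{\eta j}.
$$

Lemma A.1 gives

$$
N_s\le\frac{e+1}{\eta(1-\bar\sigma)}\le\frac{4+2\ln K}{1-\bar\sigma}.
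$$

*The bound for $0<s<1$.* Put $\eta=2\min(s,1-s)$. Hölder's inequality gives

$$
S_j(s)\le S_j(0)^{1-\eta}S_j(1/2)^\eta\le n\bar\sigma^{\eta j}.
$$

Hence $N_s\le2/(\eta(1-\bar\sigma))$.

*The bound in terms of $n$.* Regard $Q_{il}$ as the probability that a killed Markov chain moves from $l$ to $i$. Then $G_{il}$ is the expected number of visits to $i$ from the start $l$. Therefore

$$
G_{il}\le G_{ii}=\big((I-|M|)^{-1}\big)_{ii}\le\frac1{1-\bar\sigma}.
$$

The row vectors $\mathbf 1^TQ^j$ are nonincreasing in $j$. Thus $(m+1)\|Q^m\|_1\le\|G\|_1\le n/(1-\bar\sigma)$ for every $m$.

Taking $m=\lfloor2n/(1-\bar\sigma)\rfloor$ gives $\|Q^m\|_1\le1/2$, and hence $S_j(s)\le S_j(0)\le2n\,2^{-j/m}$. Lemma A.1 yields $N_s\le6m\le12n/(1-\bar\sigma)$. ∎

### A.3 Proof of Theorem 3.3

We need an inequality for polynomials with bounded coefficients. The use of complex-analytic estimates for such polynomials is familiar from Littlewood-type problems [10].

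Our tool is the two-constants theorem [11, §4.3] in the following form. Suppose $\psi$ is analytic in the upper half of the unit disc and continuous on its closure. If $|\psi|\le X$ on the diameter and $|\psi|\le XY$ on the arc, with $Y\ge1$, then

$$
|\psi(w)|\le XY^{4|w|/\pi}. \tag{6}
$$

The exponent comes from the harmonic measure of the arc, which is

$$
\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi\arctan|w|\le\frac4\pi|w|.
$$

**Lemma A.2.** *Let $F(z)=\sum_{m=0}^{T-1}f_mz^m$ have real coefficients with $|f_m|\le1$. Suppose that $0<\varepsilon\le1$, $L\ge1$ and $L/\varepsilon\le T\le e^L$. If $|F|\le e^L$ on $[1,e^\varepsilon]$, then*

$$
|F(1)|\le23\sqrt{TL/\varepsilon}.
$$

*Proof.* Put $\phi(\zeta)=F(e^\zeta)$. We have $|\phi|\le e^L$ on the half-plane $\operatorname{Re}\zeta\le0$ and on the interval $[0,\varepsilon]$. Also, $|\phi|\le e^{L+T\varepsilon}$ on the disc $|\zeta|\le\varepsilon$.

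Apply (6) to $\psi(w)=\phi(\varepsilon\sqrt w)$. The map $w\mapsto\varepsilon\sqrt w$ sends the diameter onto $[0,\varepsilon]\cup i[0,\varepsilon]$. For $|\zeta|\le\varepsilon$ in the first quadrant, we obtain

$$
|\phi(\zeta)|\le\exp\left(L+\frac{4T|\zeta|^2}{\pi\varepsilon}\right).
$$

Conjugation gives the same bound in the fourth quadrant. Set $\tau=\sqrt{\varepsilon L/(2T)}\le\varepsilon$. Then $|\phi|\le e^{2L}$ on the whole disc $|\zeta|\le\tau$.

Now put $\delta=\tau/(6L)$. The half-disc

$$
\{\zeta:\ |\zeta+\delta|\le\tau/2,\ \operatorname{Re}\zeta\ge-\delta\}
$$

lies inside that disc. On its diameter, the coefficient bound gives

$$
|\phi|\le\frac1{1-e^{-\delta}}\le1+\frac1\delta.
$$

The distance from its center to $0$ is a fraction $1/(3L)$ of its radius. Applying (6) again, with $X=1+1/\delta$ and $Y=e^{2L}$, gives

$$
|F(1)|\le e^{8/(3\pi)}\left(1+6\sqrt{2TL/\varepsilon}\right)\le23\sqrt{TL/\varepsilon}.\qquad∎
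$$

To prove the theorem, it suffices to start at time $0$ with $\|c^{(0)}\|_1=1$. Fix the sets $\Omega_0,\dots,\Omega_{T-1}$ chosen by the algorithm. Run (1) from the same initial residual with these sets, but with $zP$ in place of $P$. The resulting vectors $c^{(t)}(z)$ and $p^{(t)}(z)$ are polynomials in $z$ of degree at most $t$. Define

$$
F(z)=\sum_{t<T}\operatorname{sign}\big(p^{(t)}(1)\big)^Tp^{(t)}(z).
$$

*The value at $1$.* The actual residual has nonincreasing $\ell_1$ norm. Its $k$ largest entries carry at least a fraction $k/n$ of that norm. Hence

$$
F(1)=\sum_{t<T}\|p^{(t)}(1)\|_1\ge\frac kn\,T\,\|c^{(T)}(1)\|_1. \tag{7}
$$

*The coefficients.* Let $c_{t,m}$ and $p_{t,m}$ be the coefficients of $z^m$ in $c^{(t)}(z)$ and $p^{(t)}(z)$, with $p_{t,-1}=0$. Then

$$
c_{t+1,m}=c_{t,m}-p_{t,m}+Pp_{t,m-1}.
$$

Here $p_{t,m}$ is the restriction of $c_{t,m}$ to $\Omega_t$, and $\|P\|_1\le1$. Therefore

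$$
\|c_{t+1,m}\|_1\le\|c_{t,m}\|_1-\|p_{t,m}\|_1+\|p_{t,m-1}\|_1.
$$

Summing over $t<T$ gives

$$
\sum_t\|p_{t,m}\|_1\le\|c_{0,m}\|_1+\sum_t\|p_{t,m-1}\|_1.
$$

Since $\|c_{0,0}\|_1=1$ and $c_{0,m}=0$ for $m\ge1$, induction shows that each of these sums is at most $1$. Every coefficient of $F$ thus has modulus at most $1$.

*The real interval.* For $1\le z\le e^{\gamma/2}$, we have $1-z\sigma\ge1-e^{-\gamma/2}\ge\gamma/3$. Cauchy–Schwarz and (3) give

$$
|F(z)|\le3\sqrt{TkK}/\gamma.
$$

Put $W=nK/\gamma\ge1$. Then $T\le4401LW^2$. Both $T$ and the last bound are consequently at most

$$
3TW\le13203\,LW^3\le e^{13}W^4=e^L.
$$

Also $T\ge2L/\gamma$, so Lemma A.2 applies with $\varepsilon=\gamma/2$. Combining it with (7), we obtain

$$
\|c^{(T)}(1)\|_1\le23\,\frac nk\sqrt{\frac{2L}{\gamma T}}\le23\sqrt{\frac2{4400}}<\frac12.\qquad∎
$$

### A.4 Proof of Theorem 4.1

We specify $M$ and $D$, and take $A=D^{1/2}(I-M)D^{1/2}$. In the variables $r=D^{-1/2}c$, pushing $i$ adds $M_{ji}r_i$ to each other coordinate $j$ and sets $r_i$ to zero. For $s=0$, the score is $\sqrt{d_i}\,|r_i|$.

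It suffices to treat $s=0$ and $k=1$. Replacing $D$ by $D^{-1}$ gives the same dynamics for $s=1$. For general $k$, take $k$ identical copies of the system, ordering their coordinates first by position and then by copy. The algorithm makes the same push in every copy, so the number of passes is unchanged.

**Parts 1 and 2.** Take

$$
M=\begin{pmatrix}0&B^T\\ B&0\end{pmatrix},\qquad D=\begin{pmatrix}I_m&0\\0&KI_m\end{pmatrix}.
$$

In part 1, let $B=H/(2\sqrt m)$ for a Hadamard matrix $H$, and let $K=9m$. In part 2, let $B=\mathbf 1\mathbf 1^T/(2m)$ and $K=9m^2$. In both cases $\sigma=1/2$ and $\sqrt K|B_{ij}|=3/2$.

Call the first $m$ coordinates light and the others heavy. Start with $r=1$ on the light coordinates and $r=0$ on the heavy ones.

Whenever the heavy residuals vanish, the algorithm pushes a light coordinate $j$ whose value $p$ has largest modulus. Every heavy score then becomes $\frac32|p|$. Pushing any set of heavy coordinates changes a light residual $r_l$ by at most

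$$
\sum_i|B_{il}B_{ij}|\,|p|\le|p|/4.
$$

The light scores therefore stay at most $\frac54|p|$, and the next $m$ steps push each heavy coordinate once. This round of $m+1$ steps clears the heavy residuals and changes the light residual by $-pe_j+pB^TBe_j$.

In part 1, $B^TB=I/4$. Every $m$ rounds divide the residual by exactly $4$, so

$$
N_0\ge\frac{m(m+1)}{2m\ln4}\ge\frac m3=\frac K{27}.
$$

In part 2, let $p_t>0$ be the light value pushed in round $t$. That round then adds $p_t/(4m)$ to every light coordinate. Some light coordinate has not been pushed in the preceding $m-1$ rounds, so for $t\ge m$,

$$
p_t\ge\frac1{4m}\sum_{j=1}^mp_{t-j}.
$$

Since $\frac1{4m}\sum_{j=1}^me^{3j/m}\ge(e^3-1)/12>1$, induction gives $p_t\ge Ce^{-3t/m}$ for some $C>0$. Thus $N_0\ge(m+1)/6\ge\sqrt K/18$.

**Part 3.** Let $M$ be $1/4$ times the adjacency matrix of the path on $m$ vertices, so that $\sigma<1/2$. Put $q=16^J$ and $d_i=q^{2i}$. Start from $r=\mathbf 1$. All residuals remain nonnegative, and the scores are $q^ir_i$.

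For $i<m$, define $Y_i=r_i+r_{i+1}/4$. A push at $i$ multiplies $Y_i$ by at least $1/16$. No other push decreases it.

**Lemma A.3.** *Let $i\le m-2$. Between a push at $i$ and the next push at any coordinate $j\le i$, coordinate $i+1$ is pushed at least $J$ times.*

*Proof.* Let $p>0$ be the value pushed at $i$. Just before this push, every score is at most $q^ip$. Just after it,

$$
Y_{i+1}\ge p/4,\qquad \max_{j>i}r_j\le p/4+p/q.
$$

For $j>i$, let $v_j$ be the total amount pushed at $j$ during the interval in question. This is at most its initial value plus one quarter of the amounts pushed by its neighbors. Hence $\max_jv_j\le2(p/4+p/q)\le p$.

Throughout the interval, therefore, $r_i\le p/4$. The only change among the coordinates below $i$ was the initial addition of $p/4$ to $r_{i-1}$. All scores at coordinates $j\le i$ thus remain at most $2q^ip$.

When one of these coordinates is next selected, all scores must be at most $2q^ip$. At that time,

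$$
Y_{i+1}\le\frac{2p}q+\frac p{2q^2}\le\frac{3p}q.
$$

If $i+1$ was pushed $J'$ times, then $16^{-J'}/4\le3/q$. This says $16^{J-J'}\le12$, so $J'\ge J$. ∎

Applying the lemma successively shows that at least $J^{m-2}$ steps separate consecutive pushes at coordinate $1$. After $t$ steps, it follows that $Y_1\ge16^{-1-t/J^{m-2}}$. Hence

$$
N_0\ge\frac{J^{m-2}}{m\ln16}\ge\frac{J^{m-2}}{3m}.\qquad∎
$$

### A.5 Proof of Theorem 4.2

The tree is a path with many leaves attached to one end. Each push at a leaf will trigger a wave of pushes along the entire path.

**The matrix.** Choose $\mu\in(1/2,1)$ with $2\sqrt{\mu(1-\mu)}=\sigma_0$. Set

$$
\beta=\frac{1-\mu}\mu,\qquad \ell=gk-1,\qquad m=2gk,\qquad \lambda=\beta^{2/m},\qquad \nu=\frac{\mu m}{\sum_{j=1}^m\lambda^{-j}}.
$$

We may assume $\ell\ge2$. The average of $\lambda^{-j}$ over $1\le j\le m$ is at most $\beta^{-2}$. By the arithmetic–geometric mean inequality, it is at least $\beta^{-1}$. Thus $\beta^2/2\le\nu\le1-\mu$.

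Take a path with vertices $1,\dots,\ell$, and attach $m$ leaves to vertex $1$. Specify the fraction $f_{i\to j}=P_{ji}$ sent by a push as follows.

| From | To | Fraction |
|---|---|---|
| A leaf | $1$ | $1$ |
| $1$ | Each leaf | $\nu/m$ |
| $i$, for $1\le i<\ell$ | $i+1$ | $\mu$ |
| $i$, for $1<i<\ell$ | $i-1$ | $\lambda(1-\mu)$ |
| $\ell$ | $\ell-1$ | $\lambda\beta$ |

Give the leaves diagonal entry $1$. Since the graph is a tree, the equations

$$
-A_{ij}=d_if_{i\to j}=d_jf_{j\to i}
$$

determine a symmetric matrix. The outgoing fractions at each vertex sum to at most $1$, so this matrix is diagonally dominant.

On each edge, $M_{ij}=\sqrt{f_{i\to j}f_{j\to i}}$. Let $v$ equal $\sqrt{\mu/m}$ on the leaves, $\sqrt\mu$ at $\ell$, and $1$ elsewhere. At a path vertex $i<\ell$, each of the two sides contributes at most $\sqrt{\mu(1-\mu)}$ to $(Mv)_i$. At a leaf or at $\ell$,

$$
(Mv)_i/v_i\le\sqrt{(1-\mu)/\mu}\le\sigma_0.
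$$

Thus $Mv\le\sigma_0v$. Since $M$ is nonnegative and $v$ is positive, $\sigma\le\sigma_0$.

**A trajectory.** Regard the leaves together as position $0$. For every integer time $t$, prescribe pushes at the $k$ positions $i\in\{0,\dots,\ell\}$ with $i\equiv t\pmod g$. We say that the push of position $i$ at time $gw+i$ belongs to wave $w$. At position $0$, wave $w$ pushes only leaf number $w\bmod m$. Adjacent positions are never pushed together.

Prescribe the amount pushed in wave $w$ to be

$$
\lambda^w\ \text{ at positions }0\text{ and }\ell,\qquad \lambda^w/\mu\ \text{ at all other positions}.
$$

Define each residual to be the total received since that vertex's last push. We check that, at each push, this equals the prescribed amount.

- Between waves $w-1$ and $w$, path vertex $i$ receives $\lambda^w$ from position $i-1$. If $i<\ell$, it also receives $\beta\lambda^w$ from position $i+1$. The totals are correct because $1+\beta=1/\mu$.
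- The leaf pushed in wave $w$ has received $\frac\nu{m\mu}\sum_{j=1}^m\lambda^{w-j}=\lambda^w$.

These residuals therefore satisfy (1). They also satisfy $c^{(t+gm)}=\lambda^mc^{(t)}$.

**The trajectory is greedy.** Fix $t$ and put $w_0=\lceil t/g\rceil$. Every prescribed push at time $t$ has size at least $\lambda^{w_0}$. The inequality is strict if $t<gw_0$.

An unselected leaf whose next wave is $w$ holds at most $\lambda^w$, where $w\ge w_0$. The case $w=w_0$ occurs only when $t<gw_0$. Its residual is therefore smaller than every selected residual.

Now consider an unselected path vertex $i$, whose next push is at time $gw+i>t$. It has not yet received the contribution from position $i-1$, so it holds at most $\beta\lambda^w$. Since $i<gk$, we have $w\ge w_0-k$. Since $k<m/2$,

$$
\beta\lambda^w\le\beta\lambda^{-k}\lambda^{w_0}<\lambda^{w_0}.
$$

Thus Algorithm 1 with $s=0$, started from $c^{(0)}$, follows this trajectory.

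**The rate.** Put $h=\ln(1/\beta)$. The convergence factor of the trajectory is $\lambda^{1/g}$, so

$$
N_0\ge\frac{kg}{n\ln(1/\lambda)}=\frac{(gk)^2}{nh}\ge\frac n{9h}. \tag{8}
$$

We have $d_1=m/\nu$. Each successive diagonal entry along the path is multiplied by $1/(\lambda\beta)$, except the last, which is multiplied by $\mu/(\lambda\beta)$. The smallest diagonal entry is $1$. Using $\lambda^{-\ell}\le\beta^{-1}$, we get

$$
2m\beta^{-(\ell-2)}\le K\le2m\beta^{-(\ell+2)}.
$$

Hence $K\ge n$ and $\ln K=\Theta(n)$. Since $\ell<n/3$, we also have $\ln K\le nh$ for sufficiently large $n$.

Finally, $1/\sigma_0=\cosh(h/2)\ge1+h^2/8$. Together with $\sigma_0\ge1/2$, this gives $h^2\le16(1-\sigma_0)$. Substituting these estimates into (8) proves both lower bounds. ∎
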